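# On the Approximability of Minimum Objective Subsets: Width, Objective Values, and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum objective subset problem (MOSS) asks for the fewest of $k$ given objectives that induce the same weak Pareto dominance relation on $m$ solutions as all $k$ together. Brockhoff and Zitzler showed that MOSS is $\mathcal{NP}$-hard and determined its approximability up to a constant factor. We determine the leading term of the best approximation ratio. It depends on the width $w$ of the dominance order, the number $q$ of values per objective, and the running time. We give an algorithm with running time $2^z\,\mathrm{poly}(m,k)$ and ratio $2+\max\{0,\ln\min\{qw^2,mw/z\}\}$, and we prove two matching lower bounds. For all fixed $w,q\ge2$, the best polynomial-time ratio is $\ln(qw^2)$ up to an additive $O(\ln\ln(qw))$, unless $\mathcal P=\mathcal{NP}$. For $w\le m^\beta$, $q\le1+m^\gamma$, and time $2^{O(m^\alpha)}\mathrm{poly}(m,k)$, where $0<\beta\le1$, $0\le\gamma\le1$, and $0\le\alpha<1+\beta$, the best coefficient of $\ln m$ is $\min\{2\beta+\gamma,\,1+\beta-\alpha\}$. This assumes $\mathcal P\ne\mathcal{NP}$ if $\alpha=0$ and the Satisfiability Hypothesis if $\alpha>0$.

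## 1 Motivation

A problem with many objectives is easier to optimize and to present to a decision maker once its superfluous objectives have been removed. Brockhoff and Zitzler [2] made this task precise as the problem MOSS: keep as few objectives as possible without changing the weak Pareto dominance relation on a given set of $m$ solutions. They proved that MOSS is $\mathcal{NP}$-hard and that a greedy algorithm has ratio $O(\log m)$. From Feige's theorem [7] they deduced that this order of growth is optimal unless $\mathcal{NP}$ has slightly superpolynomial algorithms. Later work permits errors in the dominance relation [3] or replaces the objectives by linear scores [10].

To our knowledge, the best bounds for MOSS itself come from inserting results on Set Cover into the two reductions of [2]. The greedy algorithm covers up to $m^2$ pairs of solutions, so its ratio is at most $2\ln m-\ln\ln m+O(1)$ by Slavík's analysis [15]. The hardness reduction spends two solutions on each element. With the theorem of Dinur and Steurer [6] and Moshkovitz [12], it excludes the ratio $(1-\varepsilon)\ln m$ unless $\mathcal P=\mathcal{NP}$. For running time $2^{m^\alpha}\mathrm{poly}(m,k)$, the conditional bound of Cygan, Halldórsson, and Kortsarz [4] yields $(1-\alpha-\varepsilon)\ln m$, which says nothing for $\alpha\ge1$.

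Counting pairs does not tell us where the truth lies. The test set problem also asks to cover quadratically many pairs of $m$ items, yet it has a $(1+\ln m)$-approximation [1]. Moreover, the bounds above ignore the shape of the dominance order, which can make most pairs irrelevant.

**Example 1** *Suppose the dominance order consists of two mutually incomparable chains $\mathbf x_1\prec\dots\prec\mathbf x_t$ and $\mathbf y_1\prec\dots\prec\mathbf y_t$. There are $2t^2$ ordered pairs of incomparable solutions. All of them stay incomparable as soon as we keep one objective with $f(\mathbf x_1)>f(\mathbf y_t)$ and one with $f'(\mathbf y_1)>f'(\mathbf x_t)$.*

This paper closes the gap and accounts for the shape of the instance. Let $w$ be the largest number of pairwise incomparable solutions, and let $q$ be the largest number of values taken by one objective. We

- give an algorithm with running time $2^z\mathrm{poly}(m,k)$ and ratio $2+\max\{0,\ln\min\{qw^2,mw/z\}\}$ (Theorem 5),
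- show for all fixed $w,q\ge2$ that $\ln(qw^2)$ is optimal in polynomial time up to an additive $O(\ln\ln(qw))$, unless $\mathcal P=\mathcal{NP}$ (Theorem 2),
- show that the leading term is optimal when $w$, $q$, and $z$ grow as powers of $m$, assuming $\mathcal P\ne\mathcal{NP}$ for polynomial time and the Satisfiability Hypothesis otherwise (Theorem 3, our main result), and
- show under the latter hypothesis that the best polynomial-time ratio on unrestricted instances is $2\ln m-\Theta(\ln\ln m)$, and that no exact algorithm runs in time $2^{O(m^{2-\varepsilon})}\mathrm{poly}(m,k)$ (Theorem 4 and Corollary 1).

In particular, Theorem 3 raises the $\mathcal{NP}$-hardness bound from $(1-\varepsilon)\ln m$ to $(2-\varepsilon)\ln m$.

Our lower bounds follow the scheme of Feige [7] and Moshkovitz [12], which combines Label Cover with partition systems. Its use for bounded instances goes back to Trevisan [17], and its use for running time trade-offs and lower-order terms to [4, 7, 9, 12]. The obstacle in MOSS is that an objective cannot cover an arbitrary set of pairs. We therefore construct partition systems made of rectangles, and then embed the resulting covering problem in a dominance order of prescribed size and width, using objectives with few values.

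## 2 Objectives as Covers of Pairs

### 2.1 The Problem and Its Parameters

Let $X$ be a set of $m$ solutions with objectives $f_1,\dots,f_k:X\to\mathbb R$, all to be minimized. We write $\mathbf x\preceq\mathbf y$ if $f_i(\mathbf x)\le f_i(\mathbf y)$ for all $i$. We abbreviate $\{1,\dots,n\}$ by $[n]$ and $\max\{0,\ln t\}$ by $\ln^+t$.

**Definition 1** *An objective $f$* covers *the ordered pair $(\mathbf x,\mathbf y)$ if $f(\mathbf x)>f(\mathbf y)$. A subset of the objectives is* feasible *if it covers every pair with $\mathbf x\not\preceq\mathbf y$. MOSS asks for a feasible subset of minimum size, and this size is denoted by* OPT.

A subset is feasible exactly when it induces the relation $\preceq$, so this is the problem of [2]. We assume $\mathrm{OPT}\ge1$, since otherwise all objectives are constant. The parameters $w$ (the *width*) and $q$ are as in Section 1.

All algorithms are deterministic. Our lower bounds in terms of $m$ hold even if the ratio is only required for sufficiently large $m$.

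The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [16] is equivalent to the following statement [11, Lemma 2.1]: for no $\varepsilon>0$ can 3SAT formulas of size $n$ be decided in time $2^{O(n^{1-\varepsilon})}$. We do not use the stronger Exponential Time Hypothesis, whose refutation has been announced; see [11].

### 2.2 Critical Pairs

In this subsection we keep only one solution for each objective vector. This does not affect feasibility, and it makes $\preceq$ a partial order. The next notion comes from dimension theory [18], except that we do not require the two solutions to be incomparable.

**Definition 2** *A pair $(\mathbf x,\mathbf y)$ with $\mathbf x\not\preceq\mathbf y$ is* critical *if $\mathbf x'\preceq\mathbf y$ for all $\mathbf x'\prec\mathbf x$, and $\mathbf x\preceq\mathbf y'$ for all $\mathbf y'\succ\mathbf y$.*

**Lemma 1.** *A subset of the objectives is feasible if and only if it covers all critical pairs. There are at most $mw$ critical pairs, and each objective covers at most $(q-1)w^2$ of them.*

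**Proof:** Let $\mathbf x\not\preceq\mathbf y$. Lower the first solution or raise the second as long as the relation $\not\preceq$ persists. This ends in a critical pair $(\mathbf x',\mathbf y')$ with $\mathbf x'\preceq\mathbf x$ and $\mathbf y\preceq\mathbf y'$. An objective covering it satisfies $f(\mathbf x)\ge f(\mathbf x')>f(\mathbf y')\ge f(\mathbf y)$. This proves the first claim.

If $(\mathbf x,\mathbf y)$ is critical, then $\mathbf y$ is maximal in $\{\mathbf y':\mathbf x\not\preceq\mathbf y'\}$. The maximal elements of a set are pairwise incomparable, so each $\mathbf x$ has at most $w$ partners.

Finally, let $\vartheta$ be a value of an objective $f$ other than its largest. Consider a critical pair with $f(\mathbf x)>\vartheta\ge f(\mathbf y)$. Every $\mathbf x'\prec\mathbf x$ has $f(\mathbf x')\le f(\mathbf y)\le\vartheta$, so $\mathbf x$ is minimal in $\{f>\vartheta\}$. Likewise, $\mathbf y$ is maximal in $\{f\le\vartheta\}$. Each of the at most $q-1$ choices of $\vartheta$ thus accounts for at most $w^2$ pairs. □

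### 2.3 Towers and Staircase Objectives

All our hard instances are assembled from one kind of objective.

**Definition 3** *A* tower *is a sequence $Y_1,\dots,Y_h$ of disjoint sets of solutions, called* layers. *The solutions of each layer are divided into* rows *and* columns. *Let $J\subseteq[h]$. For each $\lambda\in J$, let $A_\lambda$ be a set of rows and $A'_\lambda$ a set of columns of $Y_\lambda$, and put*
$$H_\lambda=A_\lambda\cup\{\text{columns of }Y_\lambda\text{ outside }A'_\lambda\}.$$
*The* staircase *given by the pairs $(A_\lambda,A'_\lambda)$ is the function*
$$f(\mathbf x)=\bigl|\{\lambda\in J:\ \mathbf x\in H_\lambda\cup Y_{\lambda+1}\cup\dots\cup Y_h\}\bigr|.$$

**Lemma 2.** *A staircase takes values in $\{0,\dots,|J|\}$ and has the following properties.*

(a) *It covers no pair $(\mathbf x,\mathbf y)$ with $\mathbf x$ in an earlier layer than $\mathbf y$.*

(b) *It covers a pair $(\mathbf x,\mathbf y)$ within $Y_\lambda$ if and only if $\lambda\in J$, $\mathbf x\in H_\lambda$, and $\mathbf y\notin H_\lambda$. In particular, for $\lambda\in J$ the covered (row, column) pairs of $Y_\lambda$ are exactly those in $A_\lambda\times A'_\lambda$.*

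(c) *It covers $(\mathbf x,\mathbf y)$ if $\lambda\in J$, $\mathbf y\in Y_\lambda\setminus H_\lambda$, and $\mathbf x$ lies in a later layer.*

**Proof:** On $Y_\lambda$ the function equals the number of indices in $J$ below $\lambda$, increased by one on $H_\lambda$ if $\lambda\in J$. All claims follow from this description. □

## 3 The Approximability of MOSS

### 3.1 A Reduction from Label Cover

A *Label Cover* instance $\Gamma$ consists of a bipartite graph $(U,V,E)$, a label set $[L]$, and a map $\pi_e:[L]\to[L]$ for each edge. A labeling $\ell$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value $\mathrm{val}(\Gamma)$ is the largest fraction of edges satisfied by one labeling. All our instances are bi-regular, with degrees $d_U$ and $d_V$. A reduction from 3SAT has *soundness* $\xi$ if satisfiable formulas yield value $1$ and the others yield value at most $\xi$.

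We use three published results.

**Fact 1** (Moshkovitz and Raz [13]; see also [4, 12]) *There is $c_0>0$ such that for $n^{-c_0}\le\xi\le1/2$, formulas of size $n$ reduce with soundness $\xi$ to bi-regular Label Cover instances with $n^{1+o(1)}\mathrm{poly}(1/\xi)$ edges, degrees $\mathrm{poly}(1/\xi)$, and $L\le2^{\mathrm{poly}(1/\xi)}$. The reduction takes time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\xi)}$.*

**Fact 2** (Dinur and Steurer [6]) *Formulas of size $n$ reduce in polynomial time, with soundness $(\ln n)^{-4}$, to bi-regular Label Cover instances with degrees $\mathrm{polylog}(n)$.*

To obtain this form, apply Fact 1 with $\xi=(\ln n)^{-a}$, where $a>0$ is so small that the reduction is polynomial. Then take the $t$-fold parallel repetition for a large constant $t$. It is bi-regular with degrees $d_U^t$ and $d_V^t$, and its soundness is $(4\xi)^{t/4}$ by [6, Corollary 1.3].

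**Fact 3** (Trevisan [17]) *There is an absolute constant $C_0$ such that for every sufficiently large fixed $\Delta$, Set Cover with sets of size at most $\Delta$ has no polynomial-time algorithm with ratio $\ln\Delta-C_0\ln\ln\Delta$, unless $\mathcal P=\mathcal{NP}$.*

Lemma 2 allows us to cover *rectangles*, that is, products of two sets. We therefore need partition systems whose parts are rectangles. Throughout, $r\ge2$ is an integer and $D=r^2$, and we identify $[r]^2$ with $[D]$.

**Definition 4** *Let $a_1,\dots,a_B,a'_1,\dots,a'_B\in[r]^L$ be words. For $\sigma\in[L]$ and $j\in[D]$, define the rectangle*
$$Q(\sigma,j)=\{(x,y)\in[B]^2:\ (a_x(\sigma),a'_y(\sigma))=j\}.$$
*The words form an* $(L,r,s)$-system of side $B$ *if no family of at most $s$ rectangles $Q(\sigma,j)$ with pairwise different labels $\sigma$ covers $[B]^2$.*

For each single label $\sigma$, the $D$ rectangles $Q(\sigma,j)$ partition $[B]^2$. The side of a system can be increased by repeating words. The next lemma, proved in Appendix A, shows that little more than $e^{s/(D-1)}$ cells suffice.

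**Lemma 3.** *An $(L,r,s)$-system can be constructed*

(a) *with side at most $12s\log_2(LD)\,e^{s/(2(D-1))}$ in time $(LD)^{O(s)}$;*

(b) *for fixed $r$, with side at most $L\,e^{s/(2(D-1))+o(s)}$ in time $\mathrm{poly}(L)\,2^{O(s)}$.*

Given $\Gamma$ and $r$, we put
$$R=|V|\,d_V^2=|U|\,d_Ud_V,\qquad \chi=D\,d_Ud_V .$$

**Lemma 4.** *From $\Gamma$ and an $(L,r,s)$-system of side $B$, one can construct a Set Cover instance in time polynomial in $B$, $D$, $L$, and $|E|$. Its universe consists of $R$ disjoint copies of $[B]^2$, called* tiles, *which are colored with $\chi$ colors. With $K=D|U|=RD^2/\chi$, the following holds.*

(i) *Every set meets each tile in a possibly empty rectangle, and it meets at most one tile of each color.*

(ii) *If $\mathrm{val}(\Gamma)=1$, there is a cover of size at most $K$.*

(iii) *If $\mathrm{val}(\Gamma)\le(sD)^{-3}$, there is no cover of size at most $(s/D)K$.*

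**Proof:** Number the edges at each $v\in V$ by the residues modulo $d_V$. There is one tile $t=(v,y,y')$ for each $v\in V$ and each pair of residues $y,y'$. For $j\in[D]$, let $e_{t,j}$ be the edge at $v$ with number $y+jy'$, and let $u_{t,j}$ be its endpoint in $U$.

Call the elements of $U\times[D]$ *variables*, and say that the $D$ variables $(u_{t,j},j)$ *occur* in $t$. Each variable occurs in exactly $d_Ud_V$ tiles. For each variable $(u,j)$ and each label $\sigma$ there is a set $S_{u,j,\sigma}$. It consists of the rectangle $Q(\pi_{e_{t,j}}(\sigma),j)$ in every tile $t$ in which $(u,j)$ occurs.

(i) A tile shares a variable with fewer than $\chi$ other tiles. Greedy coloring with $\chi$ colors therefore gives different colors to tiles that share a variable.

(ii) Let $\ell$ satisfy all edges. The $K$ sets $S_{u,j,\ell(u)}$ contain all $D$ rectangles $Q(\ell(v),j)$ of each tile $(v,y,y')$.

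(iii) Suppose a cover has at most $(s/D)K=s|U|$ sets. Let $\Lambda(u,j)$ be the list of labels $\sigma$ for which $S_{u,j,\sigma}$ is in the cover. The *load* of a tile $t$ is $\sum_j|\Lambda(u_{t,j},j)|$. The average load is at most $d_Ud_V\cdot s|U|/R=s$. By Markov's inequality, at least a fraction $1/(s+1)\ge1/(2s)$ of the tiles have load at most $s$.

Such a tile is covered by at most $s$ rectangles. By Definition 4, there are positions $j<j'$ and labels $\sigma\in\Lambda(u_{t,j},j)$ and $\sigma'\in\Lambda(u_{t,j'},j')$ with
$$\pi_{e_{t,j}}(\sigma)=\pi_{e_{t,j'}}(\sigma').$$
There are fewer than $D^2/2$ pairs of positions. Fix a pair $j<j'$ that serves more than $R/(sD^2)$ tiles of load at most $s$.

Map each of these tiles to the triple $(v,e_{t,j},e_{t,j'})$, and call the resulting triples *good*. A triple determines $(j'-j)y'$ modulo $d_V$. This leaves at most $\gcd(j'-j,d_V)<D$ values of $y'$, each of which determines $y$. Hence more than a fraction $1/(sD^3)$ of all $R$ triples $(v,e,e')$ with $e,e'$ incident to $v$ are good.

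Now choose a labeling by independent random choices. Label each $u\in U$ by a uniform element of $\Lambda(u,j)$. For each $v\in V$, choose a uniform edge $e'=(u',v)$ and a uniform $\sigma'\in\Lambda(u',j')$, and label $v$ by $\pi_{e'}(\sigma')$. Use an arbitrary label whenever a list is empty.

If $(v,e,e')$ is good, both of its lists have size at most $s$. Conditioned on $v$ choosing $e'$, the edge $e$ is then satisfied with probability at least $1/s^2$. The expected fraction of satisfied edges thus exceeds $(sD)^{-3}$, a contradiction. □

We now embed the tiles in towers. Four free parameters control the size, the width, and the number of values.

**Theorem 1.** *Let $\Gamma$ and an $(L,r,s)$-system of side $B$ be given. Let $G,N,b,c$ be positive integers with $GN^2\ge R$ and $bc\ge B$, and put*
$$w=2\chi Nb,\qquad m=Gc^2w,\qquad \eta=\frac{\chi^2\log_2w}{N^2}.$$
*In time polynomial in $m$, $L$, and $|E|$, one can either establish that $\mathrm{val}(\Gamma)<1$, or construct an integer $K$ and a MOSS instance with $m$ solutions, width $w$, and objective values in $\{0,\dots,c^2\}$ such that*
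$$\mathrm{val}(\Gamma)=1\ \Rightarrow\ \mathrm{OPT}\le(1+\eta)K,\qquad\quad \mathrm{val}(\Gamma)\le(sD)^{-3}\ \Rightarrow\ \mathrm{OPT}>\frac sD\,K .$$

**Proof:** Replace $\Gamma$ by $\lfloor GN^2/R\rfloor$ disjoint copies, which preserves its value and degrees. Enlarge the system to side $bc$ and apply Lemma 4. The number of tiles lies between $GN^2/2$ and $GN^2$. Since $D\ge4$, this gives
$$K\ge8GN^2/\chi.\tag{1}$$
If the sets do not cover the universe, then $\mathrm{val}(\Gamma)<1$ and we stop.

*Solutions.* We use one tower for each of the $\chi$ colors. A tower consists of $G$ groups of $c^2$ consecutive layers, and the layers of a group are indexed by $[c]^2$. Each layer has $Nb$ rows and $Nb$ columns, so there are $m$ solutions in total. We view the (row, column) pairs of a layer as an $N\times N$ array of $b\times b$ blocks.

Give the tiles of each color distinct addresses in $[G]\times[N]\times[N]$, using an initial segment of the lexicographic order. Cut the tile with address $(g,x,y)$ into a $c\times c$ array of $b\times b$ pieces. In the tower of its color, identify piece $(i,i')$ with block $(x,y)$ of layer $(i,i')$ of group $g$. Every element of the universe is now a (row, column) pair within a layer. We call these pairs *element pairs*.

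*Set objectives.* For each set $S$ we define $f_S$ tower by tower. If $S$ meets no tile of a color, then $f_S=0$ on the tower of that color. Otherwise $S$ meets exactly one such tile, in a rectangle. This gives one possibly empty rectangle $A_\lambda\times A'_\lambda$ in each of the $c^2$ layers that hold a piece of the tile, and $f_S$ is the corresponding staircase. By Lemma 2(b), the element pairs covered by $f_S$ are exactly the elements of $S$.

*Auxiliary objectives.* For each tower we add its indicator function. For each group of each tower we also add several staircases, extended by $0$ to the other towers. In these, $J$ consists of the layers of the group, and the same pair $(A,A')$ is used in all of these layers. Number the rows of a layer, and likewise its columns, with $\lceil\log_2w\rceil$ bits. The pairs $(A,A')$ are:

1. $(\emptyset,\emptyset)$;
2. $(A,\emptyset)$ and $(\emptyset,A')$ for each bit position and bit value, where $A$ and $A'$ are the rows and the columns having that value in that position;
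3. two pairs whose rectangles together consist of the blocks not assigned to a tile.

Two rectangles suffice in the third item, because the unassigned blocks are the remainder of one row of the array and all subsequent rows. By (1), the number of auxiliary objectives is at most
$$\chi\bigl(1+G(4\lceil\log_2w\rceil+3)\bigr)\le8\chi G\log_2w\le\eta K .$$

*Covered pairs.* No objective covers a pair $(\mathbf x,\mathbf y)$ in one tower with $\mathbf x$ in an earlier layer than $\mathbf y$. No auxiliary objective covers an element pair. We claim that the auxiliary objectives cover all remaining pairs $(\mathbf x,\mathbf y)$ of distinct solutions.

- Pairs from different towers are covered by an indicator function.
- Within a layer, (column, row) pairs are covered by type 1, pairs of two rows or two columns by type 2, and the remaining (row, column) pairs by type 3. This is Lemma 2(b).
- If $\mathbf x$ lies in a later layer of the same tower than $\mathbf y$, then Lemma 2(c) applies. Use type 1 if $\mathbf y$ is a row, and a pair $(\emptyset,A')$ with $\mathbf y\in A'$ if it is a column.

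Hence, for distinct solutions, $\mathbf x\preceq\mathbf y$ holds exactly when $\mathbf x$ lies in an earlier layer of the same tower as $\mathbf y$. The width is therefore $\chi\cdot2Nb=w$. The set objectives in any feasible subset form a cover of the universe. Conversely, any cover together with all auxiliary objectives is feasible. Both implications now follow from Lemma 4. □

We call $s/(D(1+\eta))$ the *gap* of the reduction. An algorithm whose ratio is at most the gap distinguishes the two cases of Theorem 1. For $G=c=1$, all objectives are 0/1-valued and all solutions are pairwise incomparable.

### 3.2 Proofs of Hardness

We begin with instances of bounded width and boundedly many values.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all fixed integers $w,q\ge2$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has ratio*
$$\ln(qw^2)-C\ln\ln(qw^2)$$
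*on the MOSS instances with width at most $w$ and at most $q$ values per objective.*

**Proof:** Put $Z=\ln(qw^2)>2$. All constants in this proof are absolute. We may assume that $Z$ is large, because for bounded $Z$ a large $C$ makes the stated ratio smaller than $1$.

Let $r=\lceil Z\rceil$ and apply Fact 1 with $\xi=r^{-15}$. This takes polynomial time and gives $\chi\le Z^{O(1)}$ and $\log_2L\le Z^{O(1)}$. Put $N=\chi r$, and choose a constant $C_1$ such that always $2\chi N\le Z^{C_1}$.

*Case 1: $w\ge Z^{C_1}$.* Take
$$G=R,\qquad b=\Bigl\lfloor\frac w{2\chi N}\Bigr\rfloor,\qquad c=\lfloor\sqrt{q-1}\rfloor,\qquad s=\lfloor(D-1)(Z-C_2\ln Z)\rfloor .$$
We have $b\ge w/(2Z^{C_1})$ and $c\ge\sqrt q/2$, so $bc\ge e^{Z/2}/(4Z^{C_1})$. Lemma 3(a) gives a system of side at most $Z^{O(1)}e^{Z/2}Z^{-C_2/2}$, which is at most $bc$ for a sufficiently large constant $C_2$. Since $sD\le r^5$, we have $\xi\le(sD)^{-3}$.

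Theorem 1 now produces, in polynomial time, an instance with width $2\chi Nb\le w$ and at most $c^2+1\le q$ values per objective. Here $\eta\le(\log_2w)/r^2\le1/Z$, so the gap is at least $Z-C_2\ln Z-O(1)$.

*Case 2: $w<Z^{C_1}$.* Now $\ln q\ge Z-2C_1\ln Z$, and width two is enough. Take a Set Cover instance with $n$ elements, sets of size at most $\Delta=\lfloor q/Z\rfloor$, and optimum $\mathrm{opt}$. We may assume $n\ge q$, since smaller instances can be solved exactly.

Build one tower with a layer for each element, consisting of one row and one column. A set $S$ becomes the staircase with $J=S$ and with the pair $(\{\text{row}\},\{\text{column}\})$ in each layer of $J$. Divide the layers into $\lceil n/(q-1)\rceil$ groups of size at most $q-1$. For each group add two auxiliary staircases, with the pairs $(\emptyset,\emptyset)$ and $(\emptyset,\{\text{column}\})$.

By Lemma 2, the instance has width two and at most $q$ values per objective. The auxiliary staircases cover all required pairs except the (row, column) pair of each layer. That pair is covered exactly by the sets containing the corresponding element. Thus every feasible subset contains a set cover. Using $\mathrm{opt}\ge n/\Delta\ge nZ/q$, we also obtain
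$$\mathrm{OPT}\le\mathrm{opt}+8n/q\le(1+8/Z)\,\mathrm{opt}.$$
A ratio $\rho\le Z$ for MOSS therefore gives the ratio $\rho+8$ for Set Cover. Fact 3 completes the proof, because $\ln\Delta-C_0\ln\ln\Delta=Z-O(\ln Z)$. □

In our main result, the width, the number of values, and the exponent of the running time may all grow with $m$.

**Theorem 3.** *Let $0<\beta\le1$, $0\le\gamma\le1$, and $0\le\alpha<1+\beta$, and put*
$$\tau=\min\{2\beta+\gamma,\ 1+\beta-\alpha\}.$$
*Assume $\mathcal P\ne\mathcal{NP}$ if $\alpha=0$, and assume SH if $\alpha>0$. Then for no $\varepsilon>0$ is there an algorithm with running time $2^{O(m^\alpha)}\mathrm{poly}(m,k)$ and ratio $(\tau-\varepsilon)\ln m$ on the MOSS instances with $w\le m^\beta$ and $q\le1+m^\gamma$. For $\beta=1$, where $\tau=2-\alpha$, this holds even for 0/1-valued objectives and pairwise incomparable solutions.*

**Proof:** We may assume $\varepsilon<\tau$. Since $\tau$ is continuous, we may also assume that $\alpha,\beta,\gamma$ are rational: slightly increase an irrational $\alpha$, and slightly decrease an irrational $\beta$ or $\gamma$.

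Fix rationals $\tau'',\tau',\alpha'$ and an integer $r\ge2$ with
$$\tau-\varepsilon<(1-1/D)\,\tau'',\qquad\tau''<\tau'<\tau,\qquad\alpha<\alpha'<1+\beta-\tau'.$$
For a formula of large size $n$, put $M=n^{1/\alpha'}$ and $s=\lfloor(D-1)\tau''\ln M\rfloor$. Then $s=\Theta(\ln n)$, so $(\ln n)^{-4}\le(sD)^{-3}$. We first obtain a Label Cover instance with soundness $(\ln n)^{-4}$ and an $(L,r,s)$-system such that
$$\chi\le\mathrm{polylog}(n),\qquad R\le M^{1+\beta-\tau'},\qquad B\le M^{\tau'/2}.\tag{2}$$

If $\alpha>0$, we use Fact 1 and Lemma 3(a). They give $R\le n^{1+o(1)}=M^{\alpha'+o(1)}$, $\log_2L\le\mathrm{polylog}(n)$, and $B\le M^{\tau''/2}\mathrm{polylog}(n)$. So (2) holds, and the time needed is $2^{\mathrm{polylog}(n)}$.

If $\alpha=0$, we use Fact 2 and Lemma 3(b). Now $R$ and $L$ are bounded by a polynomial in $n$ that does not depend on $\alpha'$, and $B\le L\,M^{\tau''/2+o(1)}$. So (2) holds if $\alpha'>0$ is chosen small enough, and the time needed is polynomial.

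Next, put
$$\kappa=\tfrac12\min\{\gamma,\,1-\beta,\,\tau'\},\qquad\theta=\tau'/2-\kappa .$$
Since $\tau'<2\beta+\min\{\gamma,1-\beta\}$, we have $0\le\theta<\beta$. We apply Theorem 1 with
$$c=\lfloor M^\kappa\rfloor,\qquad b=\lceil2M^\theta\rceil,\qquad N=\lceil M^{\beta-\theta}\rceil,\qquad G=\bigl\lceil w^{1/\beta-1}/c^2\bigr\rceil,$$
where $w=2\chi Nb$. Note that $M^\beta\le w\le M^{\beta+o(1)}$. The hypotheses of Theorem 1 follow from (2):
$$bc\ge M^{\theta+\kappa}=M^{\tau'/2}\ge B,\qquad GN^2\ge M^{1-\beta-2\kappa}M^{2\beta-2\theta}=M^{1+\beta-\tau'}\ge R .$$

Since $c^2\le M^{1-\beta}\le w^{1/\beta-1}$, the number $m=Gc^2w$ lies between $w^{1/\beta}$ and $2w^{1/\beta}$. Hence $w\le m^\beta$ and $M\le m\le M^{1+o(1)}$. It follows that $q\le1+c^2\le1+m^\gamma$, so the instance belongs to the stated class.

Because $\theta<\beta$, we have $\eta=o(1)$. The gap is therefore
$$(1-o(1))(1-1/D)\,\tau''\ln m>(\tau-\varepsilon)\ln m .$$
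An algorithm as in the statement would thus decide the formula. For $\alpha=0$, the total time is polynomial. For $\alpha>0$, we have $k\le2^{\mathrm{polylog}(n)}$, and the total time is $2^{n^{\alpha/\alpha'+o(1)}}$, which contradicts SH.

If $\beta=1$, then $\kappa=0$ and $G=c=1$, which proves the last claim. □

For unrestricted instances, SH also determines the order of the second term.

**Theorem 4.** *Assume SH. There is a constant $C$ such that no polynomial-time algorithm for MOSS has ratio $2\ln m-C\ln\ln m$, even for 0/1-valued objectives and pairwise incomparable solutions.*

**Proof:** For a formula of size $n$, take $r=\lceil n^\delta\rceil$, $s=r^3$, and $\xi=(sD)^{-3}=r^{-15}$. Fact 1 and Lemma 3(a) need time $\mathrm{poly}(n)\,2^{r^{O(1)}}$, with an absolute exponent. Fix a rational $\delta\in(0,1/2)$ so small that $\xi\ge n^{-c_0}$ and that this time is $2^{O(\sqrt n)}$.

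Then $R,\chi\le r^{O(1)}$. Since $s/(D-1)\le r+1$, the system has side $B\le r^{O(1)}e^{r/2}$. Apply Theorem 1 with $G=c=1$, $N=R\chi r$, and $b=\max\{B,\lceil e^{r/2}\rceil\}$. This gives $\ln m=r/2+O(\ln r)$ and $\eta=O(1/r)$. The gap is
$$r/(1+\eta)=r-O(1)\ge2\ln m-C\ln\ln m$$
for a suitable constant $C$. A polynomial-time algorithm with this ratio would decide 3SAT in time $2^{O(\sqrt n)}$. □

The lower bounds for unrestricted instances do not depend on ties. If $G=c=1$, refine every objective to a linear order by placing rows before columns among solutions of equal value. No covered pair is lost, and no (row, column) pair becomes covered. Hence Theorem 4, and Theorem 3 with $\beta=\gamma=1$, also hold for injective objectives in place of 0/1-valued ones.

### 3.3 A Matching Approximation Algorithm

Algorithm 1 changes the greedy algorithm of [2] in two places. It counts only critical pairs, and it covers the last $z$ of them optimally. The combination of a greedy and an exact phase is known from Set Cover [5]. The dependence on $w$ and $q$ comes from Lemma 1.

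**Algorithm 1** Greedy selection on critical pairs, with an integer parameter $z\ge1$

> keep one solution for each objective vector
>
> $P:=$ the set of critical pairs; $I:=\emptyset$
>
> **while** $|P|>z$ **do**
>
> &emsp; add to $I$ an objective that covers the most pairs of $P$
>
> &emsp; remove these pairs from $P$
>
> **end while**
>
> add to $I$ a smallest set of objectives covering $P$, and output $I$

**Theorem 5.** *Algorithm 1 computes a feasible subset in time $2^z\mathrm{poly}(m,k)$. Its approximation ratio is at most*
$$2+\ln^+\min\{qw^2,\ mw/z\}.$$

**Proof:** Feasibility follows from Lemma 1. The last step is done by dynamic programming over the at most $2^z$ subsets of $P$, and all other steps take polynomial time.

Let $p$ be the number of critical pairs. Each iteration covers at least a fraction $1/\mathrm{OPT}$ of $P$, so $|P|\le p\,e^{-t/\mathrm{OPT}}$ after $t$ iterations. The last step adds at most OPT objectives. Since $p\le mw$,
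$$|I|\le\lceil\mathrm{OPT}\cdot\ln^+(mw/z)\rceil+\mathrm{OPT}.$$

Lemma 1 also gives $p\le qw^2\,\mathrm{OPT}$. Put $t=\lceil\mathrm{OPT}\cdot\ln(qw^2)\rceil$. If the loop ends within $t$ iterations, then $|I|\le t+\mathrm{OPT}$. Otherwise at most OPT pairs remain after $t$ iterations. Every objective added later covers a new pair, so again $|I|\le t+\mathrm{OPT}$. The two bounds together give the stated ratio. □

The algorithm matches each of the three lower bounds. With $z=1$, it runs in polynomial time with ratio at most $\ln(qw^2)+2$. With $z=\lceil m^\alpha\rceil$, it has ratio at most $\tau\ln m+3$ on the instances of Theorem 3, within the time allowed there. With $z=\lceil\log_2m\rceil$, it runs in polynomial time with ratio at most $2\ln m-\ln\ln m+2$ on all instances.

### 3.4 Exact Algorithms

The exact algorithm of [2] is exponential in $k$. The preceding results determine the best exponent when the dependence on $k$ must be polynomial.

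**Corollary 1.** *MOSS can be solved exactly in time $2^{mw}\mathrm{poly}(m,k)$. Assume SH, and let $0<\beta\le1$ and $\varepsilon>0$. Then no algorithm with running time $2^{O(m^{1+\beta-\varepsilon})}\mathrm{poly}(m,k)$ achieves even a constant ratio on the instances with $w\le m^\beta$ and two values per objective.*

**Proof:** Run Algorithm 1 with $z$ equal to the number of critical pairs, which is at most $mw$. The loop is skipped, so the output is optimal. For the lower bound, assume $\varepsilon<1$ and apply Theorem 3 with $\gamma=0$ and $\alpha=1+\beta-\varepsilon$. Then $\tau=\min\{2\beta,\varepsilon\}>0$. □

## 4 Discussion

Two counts govern the approximability of MOSS: an instance has at most $mw$ critical pairs, and one objective covers fewer than $qw^2$ of them. In the parameter ranges and under the assumptions of Theorems 2 and 3, no further property of dominance orders can improve the leading term of the worst-case ratio. For applications, objective reduction is easier when the width is small, and easier still when the objectives also use coarse scales. Restricting the input to a set of pairwise incomparable solutions, such as a Pareto front approximation, does not help.

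Two questions remain open. We have not determined the constants in front of the $\ln\ln$ terms in Theorems 2 and 4. Also, the lower bounds based on SH use up to $2^{\mathrm{polylog}(m)}$ objectives, and we have not shown that they persist when $k$ is polynomial in $m$. The lower bounds based on $\mathcal P\ne\mathcal{NP}$ use only polynomially many objectives.

## A Construction of the Rectangle Systems

This appendix proves Lemma 3. The derandomization follows the pattern of Naor, Schulman, and Srinivasan [14]: conditional expectations for small systems, then hashing, splitting, and products. Cells that share a row or a column are dependent, and we control this dependence by a second moment estimate.

A *test* is a set $T\subseteq[L]$ of at most $s$ labels together with a value $j_\sigma\in[D]$ for each $\sigma\in T$. A cell *escapes* the test if it lies in none of the rectangles $Q(\sigma,j_\sigma)$. We must provide an escaping cell for every test.

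**Proof of Lemma 3(a):** If $s>L$, we may replace $s$ by $L$. It then suffices to treat the tests with $|T|=s$, of which there are at most $(LD)^s$. Put
$$p=1/r,\qquad P_1=(1-p^2)^s,\qquad B_0=\lceil5/\sqrt{P_1}\rceil,\qquad\mu=B_0^2P_1\ge25 .$$
Choose $B_0$ row words and $B_0$ column words with independent uniform entries. For a fixed test, let $W$ be the number of escaping cells. One cell escapes with probability $P_1$, so $\mathbb EW=\mu$.

Two cells in different rows and different columns escape independently. Two distinct cells in the same row, or in the same column, both escape with probability
$$P_2=\bigl(1-p+p(1-p)^2\bigr)^s=(1-2p^2+p^3)^s .$$
Since $p\le1/2$, we have
$$(1-p^2)^3-(1-2p^2+p^3)^2=p^2(1-p)^2(1-2p^2)\ge0,$$
and hence $P_2\le P_1^{3/2}$. Therefore $\operatorname{Var}W\le\mu+2B_0^3P_2\le\mu+2\mu^{3/2}$, and
$$\mathbb E\,(W/\mu-1)^2\le\frac1\mu+\frac2{\sqrt\mu}\le\frac{11}{25}<\frac12 .$$

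For a nonempty family of tests, let $\Phi$ be the sum of $(W/\mu-1)^2$ over the family. Each test without an escaping cell contributes $1$ to $\Phi$. Fix the entries of the words one at a time so that the conditional expectation of $\Phi$ never increases. The resulting words provide escaping cells for more than half of the tests in the family.

These conditional expectations can be computed exactly in time $(LD)^{O(s)}$. Indeed, $B_0=2^{O(s)}$, so expanding the squares leaves $(LD)^{O(s)}$ probabilities that one or two given cells escape a given test. Each of them is a product over $\sigma\in T$ of factors that depend on at most four entries.

Repeat the procedure on the tests that still have no escaping cell. After at most $\lfloor s\log_2(LD)\rfloor+1\le2s\log_2(LD)$ rounds, none remain. The row words and column words of all rounds together form the required system. Its side is as claimed, because
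$$B_0\le6P_1^{-1/2}=6\Bigl(1+\frac1{D-1}\Bigr)^{s/2}\le6\,e^{s/(2(D-1))}.\qquad\square$$

**Proof of Lemma 3(b):** We first shrink the label set with the hash functions of [8]. Choose a prime $p$ with $L<p\le2L$. For $t\in[p-1]$, define $h_t:[L]\to[s^2]$ by
$$h_t(\sigma)=1+\bigl((t\sigma\bmod p)\bmod s^2\bigr).$$
If two distinct labels $\sigma,\sigma'$ collide, then $(t\sigma\bmod p)-(t\sigma'\bmod p)$ is a nonzero multiple of $s^2$ of absolute value less than $p$. There are at most $2(p-1)/s^2$ such multiples, and each determines $t$. As $\binom s2\cdot2/s^2<1$, every set of at most $s$ labels is mapped injectively by some $h_t$.

Let $g=\lceil\sqrt s\,\rceil$. By part (a), we can construct in time $2^{o(s)}$ an $(s^2,r,g)$-system with words $a_x,a'_y$ and side
$$B_1\le12g\log_2(s^2D)\,e^{g/(2(D-1))}.$$

The row words of the new system are indexed by a number $t\in[p-1]$, a division of $[s^2]$ into $g$ consecutive and possibly empty intervals, and a tuple $(x_1,\dots,x_g)\in[B_1]^g$. The entry of such a word at $\sigma$ is $a_{x_i}(h_t(\sigma))$, where $i$ is the number of the interval containing $h_t(\sigma)$. The column words are defined in the same way from the words $a'_y$.

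Given a test, choose $t$ such that $h_t$ is injective on $T$. Choose a division in which each interval contains at most $g$ elements of $h_t(T)$. For each $i$, the pairs $(h_t(\sigma),j_\sigma)$ with $h_t(\sigma)$ in the $i$th interval form a test of the small system. Let $(x_i,y_i)$ be a cell escaping it. With this $t$ and this division, the row indexed by $(x_1,\dots,x_g)$ and the column indexed by $(y_1,\dots,y_g)$ form a cell that escapes the given test.

Since $g^2\le s+2\sqrt s+1$ and $r$ is fixed, the side is at most
$$2L\,(s^2+1)^gB_1^{\,g}\le L\exp\Bigl(\frac s{2(D-1)}+O\bigl(\sqrt s\,\log(2s)\bigr)\Bigr).$$
Listing the words takes time $\mathrm{poly}(L)\,2^{O(s)}$. □
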